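# A SHORT PROOF OF A CONTINUOUS-TIME ERGODIC THEOREM FOR MONOTONE VARIATIONAL INEQUALITIES IN $\mathbb{R}^m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai proved that the weighted means of the trajectories of a projected dynamical system converge to a solution of a variational inequality in $\mathbb{R}^m$. The assumptions are that the mapping is continuous and monotone, that a solution exists, and that the step size is continuous, positive, square integrable and not integrable. We give a short, self-contained proof under the same assumptions. It uses one differential inequality and one suitably chosen sequence of times, and it needs neither a projection onto the solution set nor an Opial-type lemma.

**Keywords.** Ergodic convergence; Monotone mapping; Projected dynamical system; Variational inequality; Equilibrium problem.

## 1. INTRODUCTION

Given a nonempty closed convex set $C\subset\mathbb{R}^m$ and a mapping $A:C\to\mathbb{R}^m$, consider the problem

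$$\text{find } p\in C \text{ with } \langle A(p),y-p\rangle\ge 0 \quad \forall y\in C. \tag{VI}$$

When $A$ is merely monotone, the iterates of the projection method may circle around a solution without approaching it. Averaging is the classical remedy. It was used by Baillon and Brézis [3] for monotone evolution equations, and by Bruck [8], Passty [14], and Iiduka and Yamada [11] for discrete methods. Hai [10, Theorem 3.1] proved the convergence of the weighted means $z(t)$ of a trajectory $x(t)$ of the system (3.1) below. He assumed that $A$ is continuous and monotone, that (VI) is solvable, and that the step size is a continuous positive function in $L^2\setminus L^1$.

There are two established ways to prove such a theorem. The one followed in [10] projects $x(t)$ onto the solution set, proves that the projected curve is Cauchy, and identifies its limit with every cluster point of $z(t)$. The other, which is the shortest we know of, uses the ergodic form of Opial's lemma [7, 13, 14]; continuous-time versions appear in [2, Lemma 2.3], [6, Lemma 9] and [9, Lemma 2.2]. There one shows that the distance from $x(t)$ to each solution converges and that all cluster points of $z(t)$ are solutions. One then takes two cluster points $p,q$, deduces that $\langle x(t),p-q\rangle$ converges, transfers this limit to $z(t)$ by Cesàro's theorem, and concludes that $p=q$.

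Both ways end by proving that the cluster point is unique. The aim of this note is to remove that stage by choosing the right cluster point at the outset. For every solution $p$, the function

$$\|z(t)-p\|^2+v(t)$$

is nonincreasing, where $v(t)$ is essentially the variance of the trajectory up to time $t$ and does not depend on $p$. We take $p$ to be a limit of $z$ along times at which $v$ tends to its lower limit. The displayed function then decreases to $\liminf v$, which forces $z(t)\to p$.

We have not seen this choice of times used for this purpose. The other ingredients are known. The basic estimate is the one in [10], and absorbing its error by a tail term is standard [15, Section 2.4]. The limit is identified by integrating that estimate, as in [2, Lemma 2.2], and applying Minty's argument [12]. Identity (3.3) is the usual bias–variance decomposition. The last step adapts to means the familiar fact that a Fejér monotone sequence converges once it has one cluster point in the target set; see [1, Proposition 2.4].

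Section 2 collects the elementary facts that we need. Section 3 contains the proof and a comparison with the earlier ones. Section 4 applies the same argument to Hai's theorem on equilibrium problems.

## 2. PRELIMINARIES

We write $P_C(a)$ for the point of $C$ nearest to $a\in\mathbb{R}^m$.

**Proposition 2.1.** [4] *For all $a,b\in\mathbb{R}^m$ and $y\in C$,*

$$\|P_C(a)-P_C(b)\|\le\|a-b\| \qquad\text{and}\qquad \langle y-P_C(a),a-P_C(a)\rangle\le 0.$$

Fix $t_0\ge0$ and a locally integrable weight $\lambda:[t_0,\infty)\to(0,\infty)$. The *mean* of a continuous function $g$ is

$$\overline{g}(t):=\frac{1}{\Lambda(t)}\int_{t_0}^t\lambda(\tau)g(\tau)\,d\tau, \qquad\text{where } \Lambda(t):=\int_{t_0}^t\lambda(\tau)\,d\tau,\quad t>t_0.$$

**Lemma 2.1.**

- (i) *If $g$ takes its values in $C$, then so does $\overline g$.*
- (ii) *If $g$ is real-valued and nonincreasing, then so is $\overline g$.*

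*Proof.* (i) Let $q=P_C(\overline g(t))$. Averaging $\langle g(\tau)-q,\overline g(t)-q\rangle\le0$ over $\tau\in[t_0,t]$ gives $\|\overline g(t)-q\|^2\le0$.

(ii) For $t_0<s\le\tau\le t$ we have $g(\tau)\le g(s)\le\overline g(s)$. Therefore

$$\Lambda(t)\big(\overline g(t)-\overline g(s)\big)=\int_s^t\lambda(\tau)\big(g(\tau)-\overline g(s)\big)\,d\tau\le0. \qquad\square$$

**Assumption 2.1.** The hypotheses on (VI) are those of [10]:

- (A1) $A$ is monotone, that is, $\langle A(y)-A(x),y-x\rangle\ge0$ for all $x,y\in C$;
- (A2) $A$ is continuous;
- (A3) the set $\mathrm{Sol}(A,C)$ of solutions of (VI) is nonempty.

## 3. MAIN RESULTS

Let $\delta>0$. The system introduced in [10] is

$$\dot x(t)=\delta\Big\{P_C\big(x(t)-\lambda(t)A(x(t))\big)-x(t)\Big\},\qquad \lambda(t):=\frac{\alpha(t)}{\max\{1,\|A(x(t))\|\}}, \tag{3.1}$$

with $x(0)\in C$. Since $A$ is defined only on $C$, a solution is a curve in $C$. Remark 3.1 shows that this is no restriction.

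**Theorem 3.1** (Hai [10]). *Let Assumption 2.1 hold, and let $\alpha:[0,\infty)\to(0,\infty)$ be continuous with*

$$\int_0^\infty\alpha(t)\,dt=\infty,\qquad\int_0^\infty\alpha(t)^2\,dt<\infty.$$

*Then, for every solution $x$ of (3.1) on $[0,\infty)$ and every $t_0\ge0$, the mean*

$$z(t):=\overline x(t)=\frac{\int_{t_0}^t\lambda(\tau)x(\tau)\,d\tau}{\int_{t_0}^t\lambda(\tau)\,d\tau}$$

*converges to a point of $\mathrm{Sol}(A,C)$ as $t\to\infty$.*

*Proof.* For $y\in C$, put

$$E_y(t):=\|x(t)-y\|^2+r(t),\qquad\text{where } r(t):=\delta\int_t^\infty\alpha(\tau)^2\,d\tau .$$

**Step 1: The differential inequality.** Let $u=P_C(x-\lambda A(x))$, so that $\dot x=\delta(u-x)$. Since $P_C$ is nonexpansive, $P_C(y)=y$ and $\lambda\|A(x)\|\le\alpha$,

$$\begin{aligned}2\langle x-y,u-x\rangle&\le\|u-y\|^2-\|x-y\|^2\\&\le\|x-y-\lambda A(x)\|^2-\|x-y\|^2\le 2\lambda\langle A(x),y-x\rangle+\alpha^2 .\end{aligned}$$

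Together with (A1), this gives

$$\dot E_y\le2\delta\lambda\langle A(x),y-x\rangle\le2\delta\lambda\langle A(y),y-x\rangle. \tag{3.2}$$

In particular, $E_y$ is nonincreasing whenever $y\in\mathrm{Sol}(A,C)$. Hence $x$ is bounded by (A3), and $A(x)$ is bounded by (A2). So $\lambda\ge c\alpha$ for some $c>0$, and $\Lambda(t)\to\infty$.

**Step 2: The choice of a solution.** Expanding the square and taking means, we obtain

$$\overline{E_y}(t)=\|z(t)-y\|^2+v(t),\qquad\text{where } v:=\overline{\|x\|^2+r}-\|z\|^2 \tag{3.3}$$

does not depend on $y$. Both $v$ and $z$ are bounded, and $z(t)\in C$ by Lemma 2.1(i). We can therefore choose $t_n\to\infty$ with

$$v(t_n)\to v_*:=\liminf_{t\to\infty}v(t)\qquad\text{and}\qquad z(t_n)\to p\in C.$$

Integrating (3.2) over $[t_0,t_n]$ and using $E_y\ge0$, we get

$$\langle A(y),y-z(t_n)\rangle\ge-\frac{E_y(t_0)}{2\delta\Lambda(t_n)} .$$

Thus $\langle A(y),y-p\rangle\ge0$ for every $y\in C$. Replace $y$ by $p+s(y-p)$ with $s\in(0,1]$, divide by $s$, and let $s\to0$. By (A2), $\langle A(p),y-p\rangle\ge0$, so $p\in\mathrm{Sol}(A,C)$.

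**Step 3: Convergence.** By Step 1 and Lemma 2.1(ii), $\overline{E_p}$ is nonincreasing. By (3.3) it tends to $v_*$ along $t_n$, and hence as $t\to\infty$. Consequently,

$$\limsup_{t\to\infty}\|z(t)-p\|^2=\lim_{t\to\infty}\overline{E_p}(t)-\liminf_{t\to\infty}v(t)=v_*-v_*=0. \qquad\square$$

**Remark 3.1.** Extend $A$ continuously to $\mathbb{R}^m$ in any way, for example by $A\circ P_C$. With $u$ as in Step 1, every solution of the extended system satisfies

$$x(t)=e^{-\delta t}x(0)+(1-e^{-\delta t})\,\frac{\int_0^te^{\delta\tau}u(\tau)\,d\tau}{\int_0^te^{\delta\tau}\,d\tau},\qquad t>0,$$

a formula also used in [10]. The quotient lies in $C$ by Lemma 2.1(i), so a solution that starts in $C$ stays there. It follows that $\|\dot x\|\le\delta\alpha$. The local solutions given by Peano's theorem therefore extend to $[0,\infty)$. Uniqueness of the trajectory is not needed.

**Remark 3.2.** Compared with [10], the proof dispenses with:

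- the closedness and convexity of $\mathrm{Sol}(A,C)$;
- the projected curve $P_{\mathrm{Sol}(A,C)}(x(t))$ and the proof that it is Cauchy;
- the Cesàro-type limit theorem;
- the argument by contradiction that identifies the cluster points.

Compared with the route through the ergodic Opial lemma, the saving is smaller and lies in the concluding stage, since (3.2) and Minty's argument are common to both. That lemma needs Cesàro's theorem, a second subsequence, and a comparison of two cluster points. Here these are replaced by the expansion (3.3), the choice of $t_n$, and Lemma 2.1(ii). In return, we use the compactness of closed bounded sets in $\mathbb{R}^m$, which is the setting of [10]. The Opial route also gives weak convergence in Hilbert spaces, about which we make no claim.

## 4. EXTENSION TO EQUILIBRIUM PROBLEMS

The second theorem of [10] concerns a function $f:C\times C\to\mathbb{R}$ that vanishes on the diagonal, and the set

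$$\mathrm{Sol}(f,C):=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$

**Assumption 4.1.** As in [10], we require the following:

- (B1) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
- (B2) for each $x\in C$, $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$, and $f(\cdot,x)$ is upper semicontinuous on $C$;
- (B3) $x\mapsto\partial f(x,\cdot)(x)$ maps bounded subsets of $C$ to bounded sets;
- (B4) $\mathrm{Sol}(f,C)\neq\emptyset$.

The corresponding system is

$$\begin{cases}\dot x(t)=\delta\big\{P_C\big(x(t)-\lambda(t)w(t)\big)-x(t)\big\},\\[2pt] w(t)\in\partial f(x(t),\cdot)(x(t)),\qquad\lambda(t):=\dfrac{\alpha(t)}{\max\{1,\|w(t)\|\}}.\end{cases} \tag{4.1}$$

A solution consists of a locally absolutely continuous $x:[0,\infty)\to C$ and a measurable selection $w$ for which the differential equation holds almost everywhere. As in [10], the solution is taken as given.

**Theorem 4.1** (Hai [10]). *Let Assumption 4.1 hold, and let $\alpha$ be as in Theorem 3.1. Then, for every solution of (4.1) and every $t_0\ge0$, the mean $z=\overline x$ converges to a point of $\mathrm{Sol}(f,C)$.*

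*Proof.* Define $E_y$ as before. The first inequality in (3.2) holds almost everywhere with $w$ in place of $A(x)$. By the subgradient inequality and (B1),

$$\dot E_y\le2\delta\lambda\langle w,y-x\rangle\le2\delta\lambda f(x,y)\le-2\delta\lambda f(y,x). \tag{4.2}$$

So $E_y$ is nonincreasing for $y\in\mathrm{Sol}(f,C)$. By (B4) and (B3), $x$ and $w$ are bounded, and $\Lambda(t)\to\infty$. Choose $t_n$ and $p$ as in Step 2.

Let $y\in C$ and $\xi\in\partial f(y,\cdot)(p)$. Insert $f(y,x)\ge f(y,p)+\langle\xi,x-p\rangle$ into (4.2) and integrate over $[t_0,t_n]$ to get

$$f(y,p)+\langle\xi,z(t_n)-p\rangle\le\frac{E_y(t_0)}{2\delta\Lambda(t_n)}.$$

Hence $f(y,p)\le0$ for every $y\in C$. We now use the bifunction form of Minty's argument [5]. For $y_s=p+s(y-p)$ with $s\in(0,1]$, convexity gives

$$0=f(y_s,y_s)\le sf(y_s,y)+(1-s)f(y_s,p)\le sf(y_s,y).$$

By upper semicontinuity, $f(p,y)\ge\limsup_{s\to0}f(y_s,y)\ge0$. Thus $p\in\mathrm{Sol}(f,C)$, and Step 3 applies unchanged. $\square$

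## CONCLUSION

Both convergence theorems of [10] follow, in $\mathbb{R}^m$ and under their original assumptions, from one differential inequality and one choice of times. The averaged Lyapunov function is the squared distance from the mean to a solution plus a term common to all solutions. A cluster point taken along times at which that term approaches its lower limit is the limit of the whole mean, so no uniqueness argument is needed.
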